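\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\allowdisplaybreaks

\title{Kaczmarz Motzkin Type Methods for Tall Linear Feasibility Problems:\\
Multiscale Memory \& Provable Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a system of $m$ linear inequalities in $n\le m$ unknowns, the \textit{Randomized Kaczmarz} (RK) method has cheap iterations, the \textit{Motzkin Method} (MM) has the better condition number, and Nesterov's scheme takes a square root of the condition number. The \textit{Sampling Kaczmarz Motzkin} (SKM) method and its momentum variants were designed to combine these advantages. We give an algorithm that provably has all three. It halves the largest violation in expected time $\Ot(mn+n^{3/2}H)$, where $H$ is the Hoffman constant in the maximum norm, for which MM has the iteration bound $\Ot(H^2)$. This is the cost of reading the matrix plus $\Ot(\sqrt n\,H)$ Kaczmarz steps, and it includes the search for violated rows. More generally, the algorithm minimizes the largest residual over a ball of radius $R$ to accuracy $\epsilon$ in time $\Ot(mn+n^{3/2}R/\epsilon)$. This improves the accuracy-dependent term in the variance reduction bound for such matrix games by a factor $m/n$. It also improves on the known interior point bounds when $m\ll n^{3/2}$ and $R/\epsilon\ll n$. The method extrapolates against past iterates at all time scales. This keeps the total change of the residuals small, so that the gradient can be maintained by sampling.
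\end{abstract}

\section{Introduction}

This paper studies the time needed to solve a dense and tall \textit{Linear Feasibility} (LF) problem
\begin{align}\label{eq:lf}
Ax\le b,\qquad A\in\R^{m\times n},\quad m\ge n,
\end{align}
whose rows $a_i^T$ have unit length. Let $P$ be the feasible region and let $\theta(x)=\max_i(a_i^Tx-b_i)^+$ be the largest violation at $x$. The speed of an iterative method is governed by a Hoffman constant \cite{hoffman}. Two of them matter here. They are the smallest numbers $L$ and $H$ such that
\begin{align}\label{eq:hoffman}
d(x,P)\le L\,\|(Ax-b)^+\|\qquad\text{and}\qquad d(x,P)\le H\,\theta(x)\qquad\text{for all }x.
\end{align}
They satisfy $L\le H\le\sqrt m\,L$. We call $O(n)$ arithmetic operations a \textit{row operation}, and we first recall what the existing methods cost in this unit.

\paragraph{Randomized Kaczmarz (RK)}
The Kaczmarz method \cite{kaczmarz} projects the iterate onto one constraint at a time. With a random choice of the constraint, it halves the error in $O(mL^2)$ row operations \cite{strohmer,leventhal}. For linear equations, Nesterov's acceleration lowers the count to $\Ot(m+mL)$ \cite{leesidford,liuwright}. For inequalities, the same count follows by applying an accelerated variance reduced method \cite{katyusha} to $\|(Ax-b)^+\|^2$. For tall systems of \textit{equations} one can do better. Leverage score sampling gives $\Ot(m+\sqrt{nm}\,L)$ row operations \cite{agarwal}. That argument does not apply to inequalities, because the rows that matter change with the iterate.

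\paragraph{Motzkin Method (MM)}
The relaxation method of Agmon, Motzkin and Schoenberg \cite{agmon,motzkin} projects onto the most violated constraint. It halves the distance to $P$ in $O(H^2)$ iterations (see also \cite{nutini}), and $H^2$ can be $m$ times smaller than $mL^2$. However, finding that constraint takes $m$ row operations.

\paragraph{Sampling Kaczmarz Motzkin (SKM)}
De Loera, Haddock and Needell \cite{deloera} interpolated between RK and MM by projecting onto the most violated of $\beta$ random constraints; see \cite{haddockma} for a refined analysis. Morshed and coauthors added momentum \cite{askm,source,heavyball}. Our starting point is the paper \cite{source} of Morshed, Islam and Noor-E-Alam, which proposes two methods for the regime $m\gg n$. The \textit{Generalized SKM} (GSKM) method extrapolates between two successive SKM updates. The \textit{Probably Accelerated SKM} (PASKM) method uses Nesterov's three sequences. Both do well in experiments. But the contraction factors proved in \cite{source} are no better than $1-O(1/(mL^2))$, which is the rate of RK. It is natural to ask whether greedy selection, sampling and acceleration can really be combined, so that the gains multiply in the total running time.

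The strongest results on this question come from the study of matrix games, which concerns the problem
\begin{align}\label{eq:game}
t^*=\min_{\|x-x_0\|\le R}\ \max_{i}\ (a_i^Tx-b_i).
\end{align}
Solving \eqref{eq:game} with $R=H\theta(x_0)$ to accuracy $\epsilon=\theta(x_0)/2$ halves the largest violation, so $R/\epsilon$ plays the role of $H$. Smoothing \cite{nesterov05} takes $\Ot(mH)$ row operations, and the sublinear perceptron \cite{chw} takes $\Ot(mH^2/n)$. Variance reduction \cite{cjst} takes $\Ot(m+mH/\sqrt n)$. Ball oracle acceleration \cite{cjjs21}, combined with sketching, takes $\Ot(m+mH^{2/3}n^{-1/3}+H^2)$ \cite{cjjs24}. In each of these bounds the number of constraints is multiplied by a power of the condition number.

We remove this product. Our method halves the largest violation in
\[
\Ot\big(m+\sqrt n\,H\big)
\]
row operations (Theorem \ref{th:linear}). It solves \eqref{eq:game} in $\Ot(m+\sqrt n\,R/\epsilon)$ row operations, whether or not \eqref{eq:lf} is feasible (Theorem \ref{th:main}). Since $H\le\sqrt m\,L$, dense tall inequalities can be solved within the bound that \cite{agarwal} obtained for equations. The method solves no linear systems and computes no leverage scores.

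Several ingredients come from earlier work.
\begin{itemize}
\item Nested snapshots and their renewal at random times come from variance reduction \cite{snvrg,loopless}. Sampling according to the difference between two points comes from \cite{cjst}.
\item Sketches were used to select rows in \cite{eldar}. Tracking residuals on dyadic time scales is used in \cite{cjjs24} and in the \textit{Interior Point Methods} (IPMs) of \cite{blss,bllsssw}. From these IPMs we also take the use of a logarithmic barrier and of sketches across rows to locate the slacks that have changed.
\item Lemma \ref{lem:sampling} is a regularized form of $\ell_1$ row sampling \cite{talagrand,cohenpeng}, for which we give a short direct proof.
\item The basic accelerated step is analyzed by linear coupling \cite{coupling}. The local estimates are of self-concordant type \cite{nn,bach}.
\end{itemize}
The main new ingredient is an accelerated iteration whose total Bregman movement, summed over all time scales, is bounded by its initial energy up to a logarithmic factor. This one bound pays for the search for violated rows and absorbs the sampling errors.

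Section \ref{sec:prelim} describes the algorithm, and Section \ref{sec:main} states the results. Section \ref{sec:compare} compares them with earlier bounds, and Section \ref{sec:conclusion} concludes. The proofs are in three appendices.

\section{Preliminaries \& Contributions}\label{sec:prelim}

We fix the notation and the model of computation, and recall what the SKM analysis gives. We then define the function $f(x)$ that our method minimizes, the sampling rule and the method itself.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $u^+=\max\{u,0\}$ and $u^-=(-u)^+$. The distance from $x$ to $P$ is $d(x,P)$, and $\preceq$ is the semidefinite order. Logarithms are natural unless a base is shown. The symbol $\Ot$ hides a factor that is polynomial in the logarithms of $m$ and of the condition parameter in use ($H$, $R/\epsilon$ or $\rho$).

\subsection{Assumptions}
Throughout, $m\ge\max\{n,2\}$ and $\|a_i\|=1$ for all $i$. Consistency of \eqref{eq:lf} is assumed only where it is stated. We use exact real arithmetic. An arithmetic operation, an evaluation of $\exp$, $\log$ or a square root, and a uniform random number each have unit cost.

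\subsection{Sampling Kaczmarz Motzkin}
Let $\tau$ be a uniformly random set of $\beta$ rows. Let $\mu_1(\beta)$ be the largest constant such that
\[
\E\max_{i\in\tau}\big((a_i^Tx-b_i)^+\big)^2\ge\mu_1(\beta)\,d(x,P)^2\qquad\text{for all }x.
\]
One SKM projection multiplies the expected squared distance to $P$ by at most $1-\mu_1(\beta)$ \cite{deloera,source}. We have $1/(mL^2)=\mu_1(1)\le\mu_1(\beta)\le\mu_1(m)=1/H^2$. A maximum is at most a sum, so also $\mu_1(\beta)\le\beta\mu_1(1)$. Hence the resulting bound of $\beta/\mu_1(\beta)$ row operations never improves on that of RK. To profit from the constant $H$, we shall replace the uniform sample by a weighted one.

\subsection{Function $f(x)$}
We solve \eqref{eq:game} through a short sequence of rescaled instances. A \textit{scaled instance} consists of $A$, a vector $c\in\R^m$, a radius $\rho\ge1$ and a number $\Lambda\ge\max\{\log(e\rho),\log(2m)\}$. In statements about scaled instances, $\Ot$ hides a polynomial in $\Lambda$. The instance is \textit{admissible} if $Ax\le c$ has a solution of norm at most $\rho$. Put
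\[
u_i(x)=a_i^Tx-c_i,\qquad M=m\Lambda,\qquad \mu=m/\rho^2,
\]
and define
\begin{gather}
f(x)=\sum_{i=1}^m\psi(u_i(x))+\chi(x),\qquad
\psi(u)=\begin{cases}e^u-1,&u\ge0,\\-\log(1-u),&u\le0,\end{cases}\label{eq:f}\\
\chi(x)=\frac\mu2\|x\|^2+\exp\Big(\sqrt{\rho^2+\|x\|^2}-\sqrt2\,\rho\Big).\nonumber
\end{gather}
The exponential branch of $\psi$ is a soft version of Motzkin's rule. The logarithmic branch makes $f$ sensitive to a relative change in the slack of any row, even one that is far from being violated. The term $\chi$ keeps $x$ near the ball of radius $\rho$.

The function $f$ is twice continuously differentiable and $\mu$-strongly convex. Let $x^*$ be its minimizer and $f^*=f(x^*)$. We also use its Bregman divergence $D$ and a computable measure $\Omega$ of progress:
\[
D(z,x)=f(z)-f(x)-\langle\nabla f(x),z-x\rangle,\qquad
\Omega(x)=\sum_{i=1}^m e^{u_i(x)^+}+\chi(x).
\]
The parameters of the method are listed below. We have not tried to optimize the constants.
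\begin{equation}\label{eq:param}
\begin{gathered}
B=2600M,\qquad \delta=\frac1{256B},\qquad \alpha=\frac{\sqrt{\mu\delta}}2,\qquad
\gamma=\frac\alpha\mu,\qquad K=\Big\lceil\frac{2600}\alpha\Big\rceil,\\
J=\Big\lfloor\log_2\frac1\alpha\Big\rfloor,\qquad \eta=\frac1{4J},\qquad
\lambda=10^6J^3\Big(1+\frac{\sqrt n\,\rho}m\Big).
\end{gathered}
\end{equation}
Thus $\alpha\le1/1600$, $K=O(\rho\sqrt\Lambda)$ and $J=O(\Lambda)$.

\subsection{Sampling}
A \textit{snapshot} is a triple $\cS=(x,g,d)$ of a point $x$, an estimate $g$ of $\nabla f(x)$ and positive row weights $d\in\R^m$. The \textit{exact snapshot} at $x$ has $g=\nabla f(x)$ and $d_i=\psi''(u_i(x))$. Algorithm \ref{alg:move} produces a snapshot at a new point from a snapshot at an old one. It favors the rows that are strongly violated and the rows whose residuals have moved. The \textit{size} of a call is $\sum_i\min\{1,\pi_i\}$. Lemma \ref{lem:tree} shows that a call can be carried out without computing all the scores $\pi_i$.

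\begin{algorithm}[ht]
\caption{$(x',g',d')=\textbf{Move}\big((x,g,d),x',\ell\big)$}\label{alg:move}
\begin{algorithmic}
\STATE Let $\pi_i=\lambda d_i\big(\alpha2^\ell+(a_i^T(x'-x))^2\big)$. Let $p_i=1$ if $\pi_i>1$, and $p_i=1-e^{-\pi_i}$ otherwise.
\STATE Draw a set $\tau$ that contains each row $i$ independently with probability $p_i$.
\STATE With $q_i=\psi'(u_i(x'))-\psi'(u_i(x))$, put
\[ g'=g+\nabla\chi(x')-\nabla\chi(x)+\sum_{i\in\tau}\frac{q_i}{p_i}\,a_i . \]
\STATE Put $d_i'=\psi''(u_i(x'))$ for $i\in\tau$, and $d_i'=d_i$ for $i\notin\tau$.
\end{algorithmic}
\end{algorithm}

\subsection{Contributions}

\noindent\textbf{\textit{Multiscale Accelerated Sampling Kaczmarz Motzkin (MASKM) method.}}
Each index $k\ge1$ receives an independent random \textit{level} $\ell_k\in\{1,\dots,J\}$ with
\begin{align}\label{eq:level}
\Prob(\ell_k\ge j)=2^{1-j},\qquad j=1,\dots,J,
\end{align}
and $\ell_0=1$. The $j$th \textit{anchor} at time $k$ is the most recent index whose level is at least $j$:
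\[
k_j=\max\{s\in\{0,\dots,k\}:\ \ell_s\ge j\}.
\]
Thus $k_1=k$, and $k_j$ lies about $2^{j-1}$ steps in the past. If there is no such index, we put $k_j=-1$ and use the values $g_{-1}=0$ and $v_{-1}=x_0$. Algorithm \ref{alg:maskm} is the method. Only the snapshots $\cS_s=(x_s,g_s,d^s)$ and the vectors $v_s$ at the current anchors need to be kept.

\begin{algorithm}[ht]
\caption{MASKM Algorithm: $\bar x=\textbf{MASKM}(A,c,\rho,\Lambda,x_0)$}\label{alg:maskm}
\begin{algorithmic}
\STATE Put $v_0=x_0$, and let $\cS_0$ be the exact snapshot at $x_0$.
\FOR{$k=0,\dots,K-1$}
\STATE $\hat v_k=\frac54v_k-\eta\sum_{j=1}^Jv_{k_j}$, \quad $y_k=\alpha\hat v_k+(1-\alpha)x_k$.
\STATE Let $\tilde g_k$ be the gradient estimate returned by $\textbf{Move}(\cS_k,y_k,0)$.
\STATE $G_k=\frac54\tilde g_k-\eta\sum_{j=1}^Jg_{k_j}$. Let $\bar G_k$ be the projection of $G_k$ onto $\{G:\|G\|\le1/(8\delta)\}$.
\STATE $x_{k+1}=y_k-\delta\bar G_k$, \quad $v_{k+1}=v_k-\gamma G_k$.
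\STATE Draw $\ell=\ell_{k+1}$ according to \eqref{eq:level}.
\IF{$\ell<J$ and $k_{\ell+1}\ne-1$}
\STATE $\cS_{k+1}=\textbf{Move}(\cS_{k_{\ell+1}},x_{k+1},\ell)$. The index $k_{\ell+1}$ is called the \textit{parent} of $k+1$.
\ELSE
\STATE Let $\cS_{k+1}$ be the exact snapshot at $x_{k+1}$.
\ENDIF
\ENDFOR
\RETURN the Ces\`aro average $\bar x=\frac1K\sum_{k=0}^{K-1}x_k$.
\end{algorithmic}
\end{algorithm}

\medskip
\noindent\textbf{\textit{Continuation.}}
After a translation and a dilation, we may take $x_0=0$ and $R=1$ in \eqref{eq:game}. Algorithm \ref{alg:test} tests a guess $t$ for $t^*$ by magnifying the system $Ax\le b+t\mathbf 1$ step by step. Bisection on $t$ then solves \eqref{eq:game}.

\begin{algorithm}[ht]
\caption{$\textbf{Test}(A,b,t,\epsilon,N)$, for $0<\epsilon\le1$}\label{alg:test}
\begin{algorithmic}
\STATE Put $\Lambda=2\log(24m/\epsilon)$, $\rho=1$ and $x=0$.
\WHILE{$\rho<4\Lambda/\epsilon$}
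\STATE $\rho\leftarrow(1+1/\Lambda)\rho$, \quad $c\leftarrow\rho(b+t\mathbf 1)$.
\STATE Make $N$ independent runs of $\textbf{MASKM}(A,c,\rho,\Lambda,\rho x)$, each with the time limit of Theorem \ref{th:cost}.
\STATE If some output $\bar x$ has $\Omega(\bar x)\le12M$, put $x\leftarrow\bar x/\rho$. Otherwise report failure and stop.
\ENDWHILE
\RETURN $x/\max\{1,\|x\|\}$.
\end{algorithmic}
\end{algorithm}

\subsection{Geometric Interpretation}
The following picture is informal and is not used in the proofs. Nesterov's method minimizes $f$ to the accuracy we need in about $\rho$ steps. Its iterates may oscillate, and then the residuals keep changing and must be recomputed. In MASKM, $G_k$ estimates the gradient of
\[
f(x)+\eta\sum_{j=1}^JD(x,x_{k_j}).
\]
So the iterate is tied to each anchor by a weak spring. When an anchor is renewed, its spring is cut and the energy stored in it is lost. This damps oscillations of every frequency. The total loss cannot exceed the initial energy, which is $\Ot(m)$. On the other hand, a row that moves by its own local length scale $(\psi'')^{-1/2}$ contributes at least a constant to $D$. Hence an average row does so only $\Ot(1)$ times during the whole run.

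\subsection{Connection with GSKM and PASKM}
The updates of $y_k$, $x_{k+1}$ and $v_{k+1}$ have the form of PASKM \cite{source} with $\omega=1$. The GSKM method replaces a quantity $z_k$ by $(1-\xi)z_k+\xi z_{k-1}$. The vectors $\hat v_k$ and $G_k$ are extrapolations of this kind with $\xi=-1/4$, in which the previous value is replaced by the average over the $J$ anchors. Thus MASKM uses the two devices of \cite{source} together. It differs from both methods in the length of its memory and in the way rows are sampled and weighted.

\section{Main Results}\label{sec:main}

The first subsection collects the properties of $f$ and of the sampling rule. The second analyzes one run of MASKM. The third gives the running times for problems \eqref{eq:lf} and \eqref{eq:game}.

\subsection{Technical Tools}

The first two lemmas describe $f$ globally and locally.

\begin{lemma}\label{lem:global}
For every $x$ we have $\sum_i\psi''(u_i(x))\le\Omega(x)$, $\|\nabla f(x)\|\le\Omega(x)+m$ and $\nabla^2f(x)\preceq(\Omega(x)+m)I$. If the instance is admissible, then also
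\[
f(x)-f^*\le\tfrac32\Omega(x)+2M\qquad\text{and}\qquad\Omega(x)\le2\,(f(x)-f^*)+10M.
\]
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

\begin{lemma}\label{lem:local}
The following hold for all $x,y,z\in\R^n$.
\begin{enumerate}
\item $\nabla^2f(y)\preceq e^{4\|y-x\|}\nabla^2f(x)$.
\item $D(z,x)\ge\frac14\sum_i\min\{t_i^2,t_i\}$, where $t_i=\sqrt{\psi''(u_i(x))}\,|a_i^T(z-x)|$.
\item If $\|x-y\|\le\frac18$, then $D(z,x)\le2D(z,y)+(3+4\|z-y\|)\,(x-y)^T\nabla^2f(y)(x-y)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

The next lemma is the source of the factor $\sqrt n$. If $\sum_iq_ia_i$ is estimated from $N$ sampled terms, the error is usually of order $\|q\|_1/\sqrt N$. The lemma says that most of this error amounts to a small relative change of the coefficients. What remains has norm $\Ot(\sqrt n\,\|q\|_1/N)$.

\begin{lemma}\label{lem:sampling}
Let $\mathcal I\subseteq\{1,\dots,m\}$, $\bar q>0$ and $0<\varepsilon\le1$. For $i\in\mathcal I$, let $q_i\in\R$ and $p_i\in(0,1]$ satisfy $|q_i|\le\bar q\,p_i$. Let $\tau$ contain each $i\in\mathcal I$ independently with probability $p_i$. Then there are random numbers $\varepsilon_i\in[-\varepsilon,\varepsilon]$ and a random vector $e'$, all functions of $\tau$, such that
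\[
\sum_{i\in\tau}\frac{q_i}{p_i}a_i-\sum_{i\in\mathcal I}q_ia_i=\sum_{i\in\mathcal I}\varepsilon_i|q_i|a_i+e',
\qquad\E e'=0,\qquad\E\|e'\|^2\le\frac{128\,n\,\bar q^{\,2}\log(2m)}{\varepsilon^2}.
\]
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

A parent has a higher level than its child. So every snapshot $\cS_k$ of Algorithm \ref{alg:maskm} is obtained from an exact one by at most $J-1$ calls of Algorithm \ref{alg:move}, and the following lemma applies to every call.

\begin{lemma}\label{lem:move}
Let $(x,g,d)$ be obtained from an exact snapshot by at most $J-1$ calls of Algorithm \ref{alg:move}, and let $(x',g',d')=\textup{\textbf{Move}}((x,g,d),x',\ell)$. Put $Q=D(x',x)$ and
\[
e=(g'-\nabla f(x'))-(g-\nabla f(x)).
\]
With expectations taken over the sample of this call, the following hold.
\begin{enumerate}
\item The size of the call is at most $2\lambda\alpha2^\ell\,\Omega(x)+8\lambda Q$.
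\item $\E e=0$. If $\|x'-x\|\le\frac18$, then $Q\le4D(x,x')$ and $\E\|e\|^2\le64D(x,x')/(\lambda\alpha)$.
\item For each fixed $\omega\in[0,\frac54]$ we can write $\omega e=r+w$, where $\E w=0$,
\[
\E\|w\|^2\le\nu\,2^{-\ell}\quad\text{with}\quad\nu=\frac{5\cdot10^7\,nJ^2\Lambda}{\lambda^2\alpha},
\]
and, for every outcome of the sample and every $z\in\R^n$,
\[
|\langle r,z-x'\rangle|\le\tfrac\eta8\,\big(Q+D(z,x')\big).
\]
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

The last bound holds for all $z$ at once. We may therefore apply it to later iterates, although they depend on the sample. The final tool concerns the implementation.

\begin{lemma}\label{lem:tree}
Algorithm \ref{alg:maskm} has an implementation that uses $\Ot(mn)$ memory. It can be coupled with the algorithm as stated, and calls of Algorithm \ref{alg:move} can be labeled good or bad, so that the following hold.
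\begin{enumerate}
\item The two runs agree up to the first bad call. With probability at least $19/20$, all calls are good.
\item An exact snapshot takes time $\Ot(mn)$.
\item Given the past, a good call of size $Z$ takes expected time $\Ot(n(1+Z))$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix 1.\end{proof}

\subsection{Convergence Analysis of the MASKM Method}

If the index $s$ has a parent $s'$, put $Q_s=D(x_s,x_{s'})$. Otherwise put $Q_s=0$. The next theorem bounds both the error of the Ces\`aro average and the total movement of the snapshots.

\begin{theorem}\label{th:conv}
Let the scaled instance be admissible, and let $\Omega(x_0)\le36M$. Then there is a stopping time $T\le K$ for Algorithm \ref{alg:maskm} such that $\Prob(T<K)\le\frac1{10}$, $\ \Omega(x_k)\le3B$ for all $k<T$, and
\begin{align}\label{eq:conv}
\E\Big[\frac1K\sum_{k<T}\big(f(x_k)-f^*\big)\Big]\le\frac M{10},\qquad
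\E\Big[\sum_{k<T}\big(Q_{k+1}+D(x_k,y_k)\big)\Big]\le JB.
\end{align}
In particular, with probability at least $4/5$ we have $T=K$ and $\Omega(\bar x)\le12M$.
\end{theorem}
\begin{proof}See Appendix 2.\end{proof}

The second sum in \eqref{eq:conv} has about $\rho$ terms, but its bound is $\Ot(m)$. This is what separates $m$ from $\rho$ in the running time.

\begin{theorem}\label{th:cost}
There is a time limit of order $\Ot(mn+n^{3/2}\rho)$, depending only on $m,n,\rho,\Lambda$, with the following property. Under the hypotheses of Theorem \ref{th:conv}, with probability at least $1/2$, the implementation of Lemma \ref{lem:tree} finishes within the limit and returns a point with $\Omega(\bar x)\le12M$.
\end{theorem}
\begin{proof}See Appendix 2.\end{proof}

\subsection{Complexity of Linear Feasibility}

We now state the main result. It does not assume that \eqref{eq:lf} is consistent.

\begin{theorem}\label{th:main}
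Let $A$, $b$, $x_0$, $0<\epsilon\le R$ and $0<\zeta\le\frac12$ be given, and let $t^*$ be as in \eqref{eq:game}. There is an algorithm that runs in time
\[
\Ot\Big(\Big(mn+\frac{n^{3/2}R}\epsilon\Big)\log\frac1\zeta\Big)
\]
and returns a point $x$ with $\|x-x_0\|\le R$ such that, with probability at least $1-\zeta$,
\[
\max_i\,(a_i^Tx-b_i)\le t^*+\epsilon .
\]
\end{theorem}
\begin{proof}See Appendix 3.\end{proof}

\begin{corollary}
Suppose that $P$ contains a ball of radius $r\le R$ whose center is within distance $R$ of $x_0$. Given $r$ and $R$, a point that satisfies all the inequalities strictly can be found with probability $1-\zeta$ in time $\Ot((mn+n^{3/2}R/r)\log(1/\zeta))$. Likewise, the hard margin of $m$ labeled unit vectors, with respect to hyperplanes through the origin, can be maximized to additive accuracy $\epsilon\le1$ in time $\Ot((mn+n^{3/2}/\epsilon)\log(1/\zeta))$.
\end{corollary}
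\begin{proof}
In the first case $t^*\le-r$, and we take $\epsilon=r/2$. In the second, take $b=0$, $x_0=0$ and $R=1$, and let $-a_i$ be the $i$th vector multiplied by its label.
\end{proof}

The next theorem gives linear convergence. The algorithm does not need to know the Hoffman constant.

\begin{theorem}\label{th:linear}
Let \eqref{eq:lf} be consistent, and let $H$ be as in \eqref{eq:hoffman}. There is an algorithm that, given only $A$, $b$ and $x^{(0)}$, produces points $x^{(1)},x^{(2)},\dots$ with
\[
\theta(x^{(k)})\le2^{-k}\theta(x^{(0)})\qquad\text{and}\qquad d(x^{(k)},P)\le2^{-k}H\,d(x^{(0)},P).
\]
Each point takes expected time $\Ot(mn+n^{3/2}H)$. In particular, each takes $\Ot\big(m+\sqrt{n/\mu_1(\beta)}\big)$ row operations in expectation, for all sample sizes $1\le\beta\le m$ simultaneously.
\end{theorem}
\begin{proof}See Appendix 3.\end{proof}

\paragraph{Certificate of feasibility:}
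For a rational system of binary encoding length $\sigma$, a point with $\theta(x)<2^{1-\sigma}$ is called a certificate of feasibility, since an infeasible system has no such point \cite{deloera}. The guarantees in \cite{deloera,source} call for on the order of $\sigma mL^2$ iterations to find one, and each iteration reads $\beta$ rows.

\begin{corollary}
If \eqref{eq:lf} is rational and consistent, a certificate of feasibility can be found in an expected number $\sigma\cdot\Ot(m+\sqrt n\,H)$ of row operations.
\end{corollary}
\begin{proof}
Take $x^{(0)}=0$. Then $\theta(x^{(0)})\le\max_i|b_i|\le2^{O(\sigma)}$, so $O(\sigma)$ halvings suffice.
\end{proof}

\section{Comparison with Existing Methods}\label{sec:compare}

Table \ref{tab:compare} lists the best bounds known to us for dense systems. The comparison is theoretical, and we report no numerical experiments.

\begin{table}[ht]
\centering
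\caption{Time to halve the largest violation of a dense system with $m\ge n$, up to logarithmic factors.}\label{tab:compare}
\medskip
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|c|}
\hline
Method & Time\\ \hline
RK ($\beta=1$), SKM, GSKM \cite{leventhal,deloera,source} & $\beta\,mnL^2$\\ \hline
MM \cite{agmon,motzkin} & $mnH^2$\\ \hline
Accelerated variance reduction \cite{katyusha} & $mn+mnL$\\ \hline
Smoothing \cite{nesterov05} & $mnH$\\ \hline
Sublinear perceptron \cite{chw} & $mH^2$\\ \hline
Variance reduction for games \cite{cjst} & $mn+m\sqrt n\,H$\\ \hline
Ball oracle acceleration \cite{cjjs21} & $mnH^{2/3}+n\sqrt m\,H$\\ \hline
Ball oracle acceleration with sketching \cite{cjjs24} & $mn+m(nH)^{2/3}+nH^2$\\ \hline
IPM \cite{bllsssw} & $mn+n^{5/2}$\\ \hline
\textbf{MASKM} (Theorem \ref{th:linear}) & $mn+n^{3/2}H$\\ \hline
\end{tabular}
\end{table}

\paragraph{First order methods}
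We have $H\le\sqrt m\,L$ and $\sqrt n\,H\le n+H^2$. So, apart from the cost $mn$ of reading the matrix, our bound is never worse than any first order bound in the table. It is nearly linear in the size of the input whenever $H\le m/\sqrt n$. The earlier bounds in terms of $H$ are nearly linear only when $H=\Ot(\sqrt n)$. For example, at $H=\sqrt m$ the bound of \cite{cjjs24} is $m^{4/3}n^{2/3}$ and ours is $mn$.

\paragraph{Interior point methods}
Our bound is smaller than the IPM bound when $m\ll n^{3/2}$ and $H\ll n$. For example, let $m=n^{5/4}$ and $H=n^{3/4}$. Our bound is then $n^{9/4}$, which is the size of the input. Every earlier bound in the table that depends only on $m$, $n$ and $H$ is at least $n^{5/2}$. When $H\ge n$ or $m\ge n^{3/2}$, the IPM bound is at least as good as ours. For nearly square systems, methods based on fast matrix multiplication can also be faster.

\section{Conclusion}\label{sec:conclusion}

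We have shown that the condition number of the Motzkin method, Nesterov's square root and the cost of a Kaczmarz step are available together. After a nearly linear cost for handling the matrix, each halving of the violation takes $\Ot(\sqrt n\,H)$ row operations, whatever the number of constraints. The method applies the extrapolation of GSKM to the sequences of PASKM at all time scales.

The result has limitations. The sampler uses memory comparable to that of the dense matrix, whereas SKM needs only $O(n)$ working memory. The constants and logarithmic factors are large, and the analysis assumes exact arithmetic. We do not prove that the term $n^{3/2}H$ is optimal.

\paragraph{Future Research}
The most natural question is whether $mn$ can be replaced by the number of nonzero entries of $A$. It would also be useful to know how much memory the same running time requires, and whether the method extends to games over the simplex.

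\section*{Appendix 1}

We first record some elementary facts. For $u\ge0$ we have $\psi'(u)=\psi''(u)=e^u$. For $u\le0$ we have $\psi'(u)=(1-u)^{-1}$ and $\psi''(u)=(1-u)^{-2}$. Hence
\begin{align}\label{eq:psi}
0<\psi'(u),\psi''(u)\le e^{u^+},\qquad\log\psi''\text{ is $2$-Lipschitz},\qquad(\psi'')^{-1/2}\text{ is $1$-Lipschitz}.
\end{align}
Let $N(x)=\sqrt{\rho^2+\|x\|^2}\ge1$. Then $\|\nabla N\|\le1$ and $\nabla^2N=(I-\nabla N\nabla N^T)/N$. For a unit vector $h$ and $t=\langle h,\nabla N\rangle$, it follows that
\begin{align}\label{eq:ball}
h^T(\nabla^2e^N)h=e^NF,\qquad F=t^2+\frac{1-t^2}N,\qquad\max\Big\{t^2,\frac1N\Big\}\le F\le1.
\end{align}

\paragraph{Proof of Lemma \ref{lem:global}}
The first three bounds follow from \eqref{eq:psi}, \eqref{eq:ball}, $\mu\le m$ and $\mu\|x\|\le\frac\mu2\|x\|^2+\frac\mu2$.

For the other two, note that $\psi(u)=e^{u^+}-1-\log(1+u^-)$. Put $C=-m-\sum_i\log(1+u_i(0)^-)$. Since $|u_i(x)-u_i(0)|\le\|x\|$,
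\[
|f(x)-C-\Omega(x)|\le m\log(1+\|x\|)\le m\Big(\log\rho+\frac{\|x\|}\rho\Big)
\le m\Big(\log\rho+1+\frac{\|x\|^2}{4\rho^2}\Big)\le M+\frac12\Omega(x).
\]
Thus $\frac12\Omega-M\le f-C\le\frac32\Omega+M$. A solution of $Ax\le c$ of norm at most $\rho$ has $\Omega\le m+\frac m2+1\le2M$. Therefore $-M\le f^*-C\le4M$, and both claims follow. \qed

\paragraph{Proof of Lemma \ref{lem:local}}
(1) In \eqref{eq:ball} we have $\|\nabla t\|\le1/N$. So
\[
\|\nabla F\|\le\frac{2|t|}N+\frac1{N^2}\le t^2+\frac2{N^2}\le3F .
\]
Hence $\log(e^NF)$ is $4$-Lipschitz. The terms $\psi(u_i(x))$ are covered by \eqref{eq:psi}, and the quadratic term has a constant Hessian.

(2) By \eqref{eq:psi}, $\psi''(u+s)\ge(\psi''(u)^{-1/2}+|s|)^{-2}$. So row $i$ contributes to $D(z,x)$ at least
\[
\int_0^{t_i}\frac{t_i-s}{(1+s)^2}\,ds=t_i-\log(1+t_i)\ge\frac{t_i^2}{2(1+t_i)}\ge\frac14\min\{t_i^2,t_i\}.
\]
The contribution of $\chi$ is nonnegative.

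(3) Write $|h|^2=h^T\nabla^2f(y)h$. By part (1), $\nabla^2f\preceq2\nabla^2f(y)$ on the segment $[x,y]$. Therefore
\begin{align*}
D(z,x)&=D(z,y)+D(y,x)+\langle\nabla f(y)-\nabla f(x),z-y\rangle\\
&\le D(z,y)+|x-y|^2+2\,|x-y|\,|z-y|.
\end{align*}
Put $a=4\|z-y\|$. Part (1) also gives
\[
D(z,y)\ge|z-y|^2\int_0^1(1-s)e^{-as}\,ds\ge\frac{|z-y|^2}{2+a},
\]
where the last step is equivalent to $(2+a)e^{-a}\ge2-a$. Hence $2|x-y||z-y|\le D(z,y)+(2+a)|x-y|^2$, which proves the claim. \qed

\paragraph{Proof of Lemma \ref{lem:sampling}}
All sums are over $\mathcal I$. The left side of the identity is $e=\sum_iX_ia_i$, where $X_i=(\mathbf 1_{i\in\tau}/p_i-1)q_i$. The $X_i$ are independent and centered, with $|X_i|\le\bar q$ and $\E X_i^2\le\bar q|q_i|$. Define
\[
\Gamma=\frac{32\log(2m)}{\varepsilon^2},\qquad
\Sigma=\sum_i|q_i|a_ia_i^T+\Gamma\bar q\,I,\qquad Y_i=a_i^T\Sigma^{-1}e .
\]
Then $\E ee^T\preceq\bar q\,\Sigma$ and $\Sigma^{-1}\preceq(\Gamma\bar q)^{-1}I$. Writing $e=\Sigma\Sigma^{-1}e$ gives
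\begin{align}\label{eq:split}
e=\sum_iY_i|q_i|a_i+\Gamma\bar q\,\Sigma^{-1}e,\qquad
\E\|\Gamma\bar q\,\Sigma^{-1}e\|^2\le\Gamma^2\bar q^{\,3}\operatorname{tr}\Sigma^{-1}\le n\Gamma\bar q^{\,2}.
\end{align}
The variable $Y_i=\sum_jX_j\,a_i^T\Sigma^{-1}a_j$ is a sum of independent centered terms of absolute value at most $1/\Gamma$. Its variance is at most $\bar q\,a_i^T\Sigma^{-1}a_i\le1/\Gamma$. Since $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get $\E\exp(\pm sY_i)\le\exp(s^2/\Gamma)$ for $0\le s\le\Gamma$. Take $s=\Gamma\varepsilon/4\in[1,\Gamma]$ and use $(y^+)^2\le\exp(sy)$. This gives
\[
\E\big((|Y_i|-\varepsilon/2)^+\big)^2\le2\exp\Big(\frac{s^2}\Gamma-\frac{s\varepsilon}2\Big)
=2\exp\Big(-\frac{\Gamma\varepsilon^2}{16}\Big)\le\frac1{m^2}.
\]
Let $\bar Y_i$ be the projection of $Y_i$ onto $[-\varepsilon/2,\varepsilon/2]$, and let $e''=e-\sum_i\bar Y_i|q_i|a_i$. By \eqref{eq:split}, Minkowski's inequality and $|q_i|\le\bar q$,
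\[
(\E\|e''\|^2)^{1/2}\le\sqrt{n\Gamma}\,\bar q+\bar q\le2\sqrt{n\Gamma}\,\bar q .
\]
Since $\E e=0$, the lemma holds with $\varepsilon_i=\bar Y_i-\E\bar Y_i$ and $e'=e''-\E e''$. \qed

\paragraph{Proof of Lemma \ref{lem:move}}
Put $\Delta_i=a_i^T(x'-x)$ and $\mathcal I=\{i:\pi_i\le1\}$. Rows outside $\mathcal I$ are always sampled and do not contribute to $e$. So $e$ is the left side of the identity in Lemma \ref{lem:sampling}, and $\E e=0$.

We first check that the weights are accurate. When $d_i$ was last set, it was equal to $\psi''(\bar u)$, where $\bar u$ was the value of $u_i$ at that time. Row $i$ was not sampled in any later call. Its score in each such call was therefore at most $1$, and $u_i$ moved by at most $(\lambda d_i)^{-1/2}$. If $i\in\mathcal I$, the same is true of the present call. There are at most $J$ calls in all, and $\lambda\ge16J^2$, so the total displacement is at most $\frac14d_i^{-1/2}$. Since $(\psi'')^{-1/2}$ is $1$-Lipschitz,
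\begin{align}\label{eq:weights}
\tfrac12d_i\le\psi''\le2d_i\quad\text{at $u_i(x)$ for all $i$, and between $u_i(x)$ and $u_i(x')$ for $i\in\mathcal I$}.
\end{align}
Consequently $Q\ge\frac14\sum_{i\in\mathcal I}d_i\Delta_i^2$. Moreover, for $i\in\mathcal I$,
\begin{align}\label{eq:qp}
|q_i|\le2d_i|\Delta_i|,\qquad
p_i\ge\frac{\pi_i}2\ge\max\Big\{\frac{\lambda\alpha d_i}2,\ \lambda d_i\sqrt{\alpha2^\ell}\,|\Delta_i|\Big\}.
\end{align}

(1) We have $\min\{1,\pi_i\}\le\lambda\alpha2^\ell d_i+\lambda\min\{1,d_i\Delta_i^2\}$. By \eqref{eq:weights} and Lemma \ref{lem:global}, $\sum_id_i\le2\Omega(x)$. With $t_i=\sqrt{\psi''(u_i(x))}\,|\Delta_i|$, we have $\min\{1,d_i\Delta_i^2\}\le2\min\{t_i^2,t_i\}$. By Lemma \ref{lem:local}(2), these terms sum to at most $8Q$.

(2) Let $S=(x'-x)^T\nabla^2f(x)(x'-x)$. By Lemma \ref{lem:local}(1), $Q\le S\le4D(x,x')$. By \eqref{eq:qp} and \eqref{eq:weights},
\[
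\E\|e\|^2\le\sum_{i\in\mathcal I}\frac{q_i^2}{p_i}\le\frac8{\lambda\alpha}\sum_id_i\Delta_i^2
\le\frac{16S}{\lambda\alpha}\le\frac{64D(x,x')}{\lambda\alpha}.
\]

(3) By \eqref{eq:qp}, Lemma \ref{lem:sampling} applies with $\bar q=2/(\lambda\sqrt{\alpha2^\ell})$. Take $\varepsilon=\eta/60=1/(240J)$, and put $r=\omega\sum_{i\in\mathcal I}\varepsilon_i|q_i|a_i$ and $w=\omega e'$. The bound on $\E\|w\|^2$ follows from $\frac{25}{16}\cdot128\cdot4\cdot240^2\le5\cdot10^7$ and $\log(2m)\le\Lambda$.

Fix $z$. For $i\in\mathcal I$, let $s_i=\sqrt{d_i}\,|\Delta_i|\le\frac14$ and $t_i'=\sqrt{\psi''(u_i(x'))}\,|a_i^T(z-x')|$. By \eqref{eq:weights} and \eqref{eq:qp},
\[
|q_i|\,|a_i^T(z-x')|\le3s_it_i'\le\tfrac32\big(s_i^2+\min\{(t_i')^2,t_i'\}\big).
\]
The second inequality is the arithmetic-geometric mean inequality if $t_i'\le1$, and follows from $s_i\le\frac14$ otherwise. By Lemma \ref{lem:local}(2) and the lower bound on $Q$, the sum over $\mathcal I$ is at most $6(Q+D(z,x'))$. Finally, $6\omega\varepsilon\le\eta/8$. \qed

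\paragraph{Proof of Lemma \ref{lem:tree}}
\textit{The data structure.} Take a balanced binary tree of height $h=\lceil\log_2m\rceil$ whose leaves are the rows. Identify a node $I$ with its set of leaves, and let $h(I)$ be its height. Put $N_0=\lceil32h^2\log(160mK)\rceil$. At the start of the run, draw independent centered Gaussian vectors $\phi_1,\dots,\phi_m\in\R^{N_0}$ whose coordinates are independent with variance $1/N_0$. A snapshot stores at each node
\[
d_I=\sum_{i\in I}d_i\qquad\text{and}\qquad S_I=\sum_{i\in I}\sqrt{d_i}\,\phi_ia_i^T\in\R^{N_0\times n}.
\]
Each of these is the sum of the values at the two children. So an exact snapshot takes time $O(mnN_0)$. A call of Algorithm \ref{alg:move} makes new copies of the nodes on the paths from the root to the leaves in $\tau$, and shares all other nodes with the old snapshot. This takes time $O(|\tau|hnN_0)$. Only $O(J)$ snapshots are in use at any time, so the memory is $\Ot(mn)$.

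\textit{Good calls.} For a call, let $\pi_I=\sum_{i\in I}\pi_i$ and $\tilde\pi_I=\lambda(\alpha2^\ell d_I+\|S_I(x'-x)\|^2)$. The call is \textit{good} if $e^{-1/h}\pi_I\le\tilde\pi_I\le e^{1/h}\pi_I$ at every internal node. Define $\hat\pi_I=e^{2h(I)/h}\tilde\pi_I$ at internal nodes and $\hat\pi_{\{i\}}=\pi_i$ at leaves. Each $\hat\pi_I$ can be computed in time $O(nN_0)$. In a good call, $\hat\pi_I\le e^3\pi_I$, and $\hat\pi_I$ is at least the sum of $\hat\pi$ over the children of $I$.

\textit{The sampler.} Start at the root and visit the children of every visited internal node with $\hat\pi_I>1$. Put every visited leaf with $\pi_i>1$ into $\tau$. At every visited node with $\hat\pi_I\le1$, create a Poisson number of particles with mean $\hat\pi_I$. A particle at an internal node $I$ moves to a child $I'$ with probability $\hat\pi_{I'}/\hat\pi_I$, and disappears with the remaining probability. (If these probabilities sum to more than one, the call is bad and we abort.) Put every leaf that receives a particle into $\tau$.

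Suppose that the call is good. If $\pi_i>1$, all ancestors of leaf $i$ have $\hat\pi>1$, so $i\in\tau$. By Poisson thinning, the other leaves receive independent Poisson numbers of particles with means $\pi_i$. Thus $\tau$ has exactly the law prescribed in Algorithm \ref{alg:move}, whatever the $\phi_i$ are.

Let $Z$ be the size of the call. A node with $\hat\pi_I>1$ has $\sum_{i\in I}\min\{1,\pi_i\}>e^{-3}$, so there are at most $e^3Z$ such nodes at each depth. The expected number of particles is at most $e^3Z$, and $\E|\tau|\le Z$. The expected time is therefore $O((1+Z)hnN_0)$.

\textit{The coupling.} For each fixed value of $(\phi_i)$, the implementation and Algorithm \ref{alg:maskm} have the same transition law until the first bad call. We couple them to agree until then. The run of Algorithm \ref{alg:maskm} has the same law for every value of $(\phi_i)$, so it is independent of these vectors. Given that run, $\|S_I(x'-x)\|^2$ is distributed as $\sum_{i\in I}d_i(a_i^T(x'-x))^2$ times $X/N_0$, where $X$ is chi-squared with $N_0$ degrees of freedom. We use the standard bound $\Prob(|X/N_0-1|>t)\le2e^{-N_0t^2/8}$, valid for $0<t<1$, with $t=1/(2h)$. There are at most $2K$ calls and fewer than $m$ internal nodes. So the probability that some call is bad is at most $4mK/(160mK)\le1/20$. \qed

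\section*{Appendix 2}

\paragraph{Proof of Theorem \ref{th:conv}}
For the analysis, put $x_{-1}=x^*$, so that $g_{-1}=\nabla f(x_{-1})$. Sums over $j$ run from $1$ to $J$ unless a range is shown. Let $\E_k$ denote expectation given the history up to the construction of $\cS_k$. Let $\E_k'$ denote expectation given also $\tilde g_k$, and hence $x_{k+1}$ and $v_{k+1}$. A run has finitely many possible outcomes, so all expectations exist.

\medskip\noindent\textit{Step 1: the errors in $G_k$.}
Let $\cA_k=\{k_1,\dots,k_J\}\setminus\{-1\}$. An index $s\le k$ belongs to $\cA_k$ exactly when $\ell_t<\ell_s$ for all $s<t\le k$, and then $s=k_{\ell_s}$. So the members of $\cA_k$ have distinct levels. The oldest has an exact snapshot, and the parent of each other member is the member before it. For $s\in\cA_k$ we have $s\le k_j$ exactly when $j\le\ell_s$. Sums over $s$ will run over $\cA_k$.

Let $e_s$ be the error $e$ of Lemma \ref{lem:move} for the call that produced $\cS_s$. Let $\tilde e_k$ be the error of the call that produced $\tilde g_k$. Put $\omega_s=\frac54-\eta\ell_s\in[1,\frac54]$, and write $\omega_se_s=r_s+w_s$ as in Lemma \ref{lem:move}(3). For an exact snapshot, $e_s=r_s=w_s=0$. In all cases,
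\begin{align}\label{eq:r}
|\langle r_s,z-x_s\rangle|\le\tfrac\eta8\big(Q_s+D(z,x_s)\big)\qquad\text{for all }z.
\end{align}
The error $e_s$ is present in $\tilde g_k$, and it is present in $g_{k_j}$ exactly when $j\le\ell_s$. Therefore
\begin{align}\label{eq:G}
G_k=\tfrac54\nabla f(y_k)-\eta\sum_j\nabla f(x_{k_j})+\sum_s(r_s+w_s)+\tfrac54\tilde e_k .
\end{align}
For $s\in\cA_k$, the anchors with $j>\ell_s$ have not changed since time $s$. Hence
\begin{align}\label{eq:vhat}
\hat v_s=\omega_sv_s-\eta\sum_{j>\ell_s}v_{k_j},\qquad
\hat v_k-\hat v_s=\omega_s(v_k-v_s)+\eta\sum_{j\le\ell_s}(v_k-v_{k_j}).
\end{align}

\medskip\noindent\textit{Step 2: the Lyapunov function.}
Define $\cL_k=U_k(x_k)+W_k(v_k)+\cD_k+\cC_k$, where
\begin{align*}
U_k(x)&=f(x)-f^*+\eta\sum_jD(x,x_{k_j})+\sum_s\Big(\langle r_s,x-x_s\rangle+\frac\eta4Q_s\Big),\\
W_k(v)&=\frac\mu2\|v-x^*\|^2+\frac{\mu\eta}2\sum_j\|v-v_{k_j}\|^2,\\
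\cD_k&=\alpha\eta\sum_j2^jD(x^*,x_{k_j}),\\
\cC_k&=\sum_s\Big(3J^2\delta\,4^{\ell_s}\|w_s\|^2-\alpha2^{\ell_s-1}\langle w_s,\hat v_s-x^*\rangle\Big).
\end{align*}
The function $U_k-\frac54f$ is affine. By \eqref{eq:r}, $U_k(x)\ge f(x)-f^*\ge0$ for all $x$. Also $\nabla W_k(v_k)=\mu(\hat v_k-x^*)$ and $\nabla^2W_k=\frac54\mu I$.

Write $W=W_k(v_k)$. Then $\|v_k-v_{k_j}\|^2\le8JW/\mu$ and $\|v_k-x^*\|^2\le2W/\mu$. By \eqref{eq:vhat}, $\hat v_s$ is an affine combination of the $v_{k_j}$ whose coefficients have absolute sum at most $\frac32$. Thus $\|\hat v_s-x^*\|^2\le32JW/\mu$. By Young's inequality and $\alpha^2=\mu\delta/4$, each term of $\cC_k$ is at least
\[
-\frac{\alpha^2}{48J^2\delta}\|\hat v_s-x^*\|^2\ge-\frac W{6J}.
\]
There are at most $J$ terms, so
\begin{align}\label{eq:positive}
\cL_k\ge U_k(x_k)+\tfrac12W_k(v_k)\ge0 .
\end{align}

\medskip\noindent\textit{Step 3: local bounds.}
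In Steps 3 to 5 we assume that $\cL_k\le B$. By \eqref{eq:positive}, $f(x_k)-f^*\le U_k(x_k)\le B$ and $W\le2B$. Lemma \ref{lem:global} gives $\Omega(x_k)+m\le2B+11M\le3B$. By Lemma \ref{lem:local}(1),
\begin{align}\label{eq:smooth}
\nabla^2f\preceq9BI\quad\text{and}\quad\nabla^2U_k\preceq12BI\qquad\text{on the ball of radius $\tfrac14$ about }x_k.
\end{align}
Strong convexity gives $\|x_k-x^*\|^2\le2B/\mu$. The Cauchy--Schwarz inequality gives $\|\hat v_k-x^*\|^2\le\frac54\cdot2W/\mu\le5B/\mu$. Since $\alpha\sqrt{B/\mu}=\frac1{32}$ and $\delta\|\bar G_k\|\le\frac18$, we obtain
\begin{align}\label{eq:steps}
\|y_k-x_k\|\le\tfrac18,\qquad\alpha\|y_k-x^*\|\le\tfrac18,\qquad\|x_{k+1}-y_k\|\le\tfrac18 .
\end{align}
Move from $x_k$ by the distance $\frac14$ against $\nabla U_k(x_k)$. As $U_k\ge0$, \eqref{eq:smooth} gives $0\le B-\frac14\|\nabla U_k(x_k)\|+\frac6{16}B$. Thus $\|\nabla U_k(x_k)\|\le\frac{11}2B$. It follows that the vector $g=\nabla U_k(y_k)$ has norm at most $7B\le1/(8\delta)$. A projection is nonexpansive, so
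\begin{align}\label{eq:clip}
\|\bar G_k-g\|\le\|G_k-g\|.
\end{align}
With $w=\sum_sw_s$, equation \eqref{eq:G} reads $G_k=g+w+\frac54\tilde e_k$. We have $\E_k\tilde e_k=0$. Since $\delta/\alpha=2\sqrt{\delta/\mu}\le2\rho/m$, Lemma \ref{lem:move}(2) gives
\begin{align}\label{eq:var}
\delta\,\E_k\|G_k-g\|^2\le\delta\|w\|^2+\frac{100\,\delta}{\lambda\alpha}D(x_k,y_k)\le\delta\|w\|^2+\tfrac12D(x_k,y_k).
\end{align}

\medskip\noindent\textit{Step 4: the accelerated step, with the anchors fixed.}
By \eqref{eq:smooth}, \eqref{eq:steps}, \eqref{eq:clip} and $6B\delta\le\frac14$,
\begin{align*}
U_k(x_{k+1})&\le U_k(y_k)-\delta\langle g,\bar G_k\rangle+6B\delta^2\|\bar G_k\|^2\\
&\le U_k(y_k)-\tfrac\delta2\|g\|^2-\tfrac\delta4\|\bar G_k\|^2+\tfrac\delta2\|G_k-g\|^2 .
\end{align*}
Since $\gamma\mu=\alpha$ and $\mu\gamma^2=\delta/4$,
\begin{align*}
W_k(v_{k+1})&=W-\alpha\langle\hat v_k-x^*,G_k\rangle+\tfrac5{32}\delta\|G_k\|^2\\
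&\le W-\alpha\langle\hat v_k-x^*,G_k\rangle+\tfrac\delta2\|g\|^2+\tfrac\delta2\|G_k-g\|^2 .
\end{align*}
We have $\alpha(\hat v_k-x^*)=(1-\alpha)(y_k-x_k)+\alpha(y_k-x^*)$, and the Bregman divergence of $U_k$ is $\frac54D$. Hence
\begin{align*}
U_k(y_k)-\alpha\langle\hat v_k-x^*,g\rangle
&=(1-\alpha)\big(U_k(x_k)-\tfrac54D(x_k,y_k)\big)+\alpha\big(U_k(x^*)-\tfrac54D(x^*,y_k)\big)\\
&\le U_k(x_k)+\alpha\big(U_k(x^*)-U_k(x_k)\big)-D(x_k,y_k)-\alpha D(x^*,y_k).
\end{align*}
Applying \eqref{eq:r} with $z=x^*$ and with $z=x_k$ gives
\[
U_k(x^*)-U_k(x_k)\le-(f(x_k)-f^*)+\frac98\eta\sum_jD(x^*,x_{k_j})+\frac\eta4\sum_sQ_s .
\]
These four estimates and \eqref{eq:var} yield
\begin{align}
&\E_k\Big[U_k(x_{k+1})+W_k(v_{k+1})+\frac\delta4\|\bar G_k\|^2\Big]\nonumber\\
&\qquad\le U_k(x_k)+W-\alpha(f(x_k)-f^*)-\frac12D(x_k,y_k)-\alpha D(x^*,y_k)\nonumber\\
&\qquad\quad+\frac98\alpha\eta\sum_jD(x^*,x_{k_j})+\frac{\alpha\eta}4\sum_sQ_s
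-\alpha\langle w,\hat v_k-x^*\rangle+\delta\|w\|^2.\label{eq:step4}
\end{align}

\medskip\noindent\textit{Step 5: renewal of the anchors.}
Write $\ell=\ell_{k+1}$. The anchors with $j\le\ell$ become $k+1$, and the others are unchanged. An index $s\in\cA_k$ is removed exactly when $\ell_s\le\ell$. This has probability $2^{1-\ell_s}\ge2^{1-J}\ge2\alpha$. We treat the four parts of $\cL_{k+1}$ in turn.

(a) By \eqref{eq:r},
\[
U_{k+1}(x_{k+1})\le U_k(x_{k+1})-\frac78\eta\sum_{j\le\ell}D(x_{k+1},x_{k_j})
-\frac\eta8\sum_{s:\,\ell_s\le\ell}Q_s+\frac\eta4Q_{k+1}.
\]
For $2\le j\le J$ we have $\Prob(\ell=j-1)=\Prob(\ell\ge j)$. On the event $\ell=j-1$, $Q_{k+1}$ is at most $D(x_{k+1},x_{k_j})$. On the event $\ell=J$ it is zero. Hence $\E_k'Q_{k+1}\le\E_k'\sum_{j\le\ell}D(x_{k+1},x_{k_j})$, and
\begin{align}\label{eq:a}
\E_k'\Big[U_{k+1}(x_{k+1})+\frac\eta2Q_{k+1}\Big]\le U_k(x_{k+1})-\frac{\alpha\eta}4\sum_sQ_s .
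\end{align}

(b) Put $V=\mu\sum_j2^{-j}\|v_{k+1}-v_{k_j}\|^2$. Then
\begin{align}\label{eq:b}
\E_k'W_{k+1}(v_{k+1})=W_k(v_{k+1})-\eta V .
\end{align}

(c) We have $\E_k'\cD_{k+1}=\cD_k-2\alpha\eta\sum_jD(x^*,x_{k_j})+\frac\alpha2D(x^*,x_{k+1})$. By \eqref{eq:steps}, $\frac\alpha2(3+4\|x^*-y_k\|)\le\frac12$. So Lemma \ref{lem:local}(3) and \eqref{eq:smooth} bound the last term by $\alpha D(x^*,y_k)+\frac92B\delta^2\|\bar G_k\|^2$. Therefore
\begin{align}\label{eq:c}
\E_k'\cD_{k+1}\le\cD_k-2\alpha\eta\sum_jD(x^*,x_{k_j})+\alpha D(x^*,y_k)+\frac\delta4\|\bar G_k\|^2 .
\end{align}

(d) Once $\ell$ is drawn, $\hat v_{k+1}$ is determined, while $w_{k+1}$ has mean zero and second moment at most $\nu2^{-\ell}$. So the new term of $\cC_{k+1}$ has expectation at most
\[
3J^2\delta\nu\,\E2^\ell\le6J^3\delta\nu
=\frac{1.2\cdot10^9\,\alpha J^5n\rho^2\Lambda}{m\lambda^2}\le\frac{\alpha M}{20},
\]
where we used $\delta=4\alpha^2\rho^2/m$ and the choice of $\lambda$. Accounting for the removed terms, we get
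\[
\E_k'\cC_{k+1}\le\cC_k-6J^2\delta\sum_s2^{\ell_s}\|w_s\|^2+\alpha\sum_s\langle w_s,\hat v_s-x^*\rangle+\frac{\alpha M}{20}.
\]
We now replace $\hat v_s$ by $\hat v_k$. By \eqref{eq:vhat} and $k_1=k$,
\[
\|\hat v_k-\hat v_s\|\le\frac54\max_{j\le\ell_s}\|v_k-v_{k_j}\|
\le\frac52\max_{j\le\ell_s}\|v_{k+1}-v_{k_j}\|\le\frac52\sqrt{2^{\ell_s}V/\mu}.
\]
Consequently
\[
\alpha|\langle w_s,\hat v_s-\hat v_k\rangle|\le\frac54\sqrt{\delta2^{\ell_s}\|w_s\|^2V}
\le\frac\eta JV+2J^2\delta2^{\ell_s}\|w_s\|^2 .
\]
Since $|\cA_k|\le J$ and $\|w\|^2\le J\sum_s\|w_s\|^2$, we conclude that
\begin{align}\label{eq:d}
\E_k'\cC_{k+1}\le\cC_k+\alpha\langle w,\hat v_k-x^*\rangle+\eta V-\delta\|w\|^2+\frac{\alpha M}{20}.
\end{align}

Add \eqref{eq:a}, \eqref{eq:b}, \eqref{eq:c} and \eqref{eq:d}, apply $\E_k$ and use \eqref{eq:step4}. On the event $\cL_k\le B$, this gives
\begin{align}\label{eq:drift}
\E_k\Big[\cL_{k+1}+\frac\eta2Q_{k+1}\Big]\le\cL_k-\alpha(f(x_k)-f^*)-\frac12D(x_k,y_k)+\frac{\alpha M}{20}.
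\end{align}

\medskip\noindent\textit{Step 6: summation.}
By Lemma \ref{lem:global}, $f(x_0)-f^*\le56M$ and $\|\nabla f(x_0)\|\le37M$. At time $0$ the first anchor is $0$ and all the others are $-1$. So $U_0(x_0)\le70M$, $W_0(v_0)=\frac\mu2\|x_0-x^*\|^2\le56M$ and $\cC_0=0$. Also $\alpha\|x_0-x^*\|\le\frac1{32}$, so
\[
\cD_0=2\alpha\eta D(x^*,x_0)\le2\eta\,\|\nabla f(x_0)\|\,\alpha\|x_0-x^*\|\le M .
\]
Hence $\cL_0\le127M$.

Let $T$ be the first $k<K$ with $\cL_k>B$, and let $T=K$ if there is none. By Step 3, $\Omega(x_k)\le3B$ for $k<T$. Sum \eqref{eq:drift} over $k<T$ and use $\alpha K\le2601$. We obtain
\[
\E\cL_T+\E\sum_{k<T}\Big(\alpha(f(x_k)-f^*)+\frac\eta2Q_{k+1}+\frac12D(x_k,y_k)\Big)
\le127M+\frac{2601M}{20}\le\frac B{10}.
\]
All terms on the left are nonnegative. Markov's inequality gives $\Prob(T<K)\le\frac1{10}$. The bounds \eqref{eq:conv} follow from $\alpha K\ge2600$ and $\eta/2=1/(8J)$. By Markov's inequality and convexity, with probability at least $\frac45$ we have $T=K$ and $f(\bar x)-f^*\le M$. In that case $\Omega(\bar x)\le12M$ by Lemma \ref{lem:global}. \qed

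\paragraph{Proof of Theorem \ref{th:cost}}
Let $k<T$. Both calls in iteration $k$ start from points $x_s$ with $s\le k$, and there $\Omega(x_s)\le3B$. By parts (1) and (2) of Lemma \ref{lem:move} and by \eqref{eq:steps}, their sizes add up to at most
\[
6\lambda\alpha B\,(1+2^{\ell_{k+1}})+32\lambda D(x_k,y_k)+8\lambda Q_{k+1}.
\]
We have $\E2^{\ell_{k+1}}\le2J$ and $\alpha K\le2601$. So by \eqref{eq:conv}, the expected total size of the calls in the iterations $k<T$ is
\[
O(\lambda JB)=\Ot(m+\sqrt n\,\rho).
\]

Next we count the exact snapshots after $\cS_0$. The expected number of indices of level $J$ is $K2^{1-J}\le4\alpha K=O(1)$. An index of level $j<J$ has an exact snapshot only if no higher level has been drawn before it. Since $\Prob(\ell=j)=\Prob(\ell>j)$, the expected number of such indices is at most one. The expected number of exact snapshots is therefore $O(J)$.

The remaining work is $O(Jn)$ per iteration, and $K=\Ot(\rho)$. By Lemma \ref{lem:tree}, the expected time spent before iteration $T$ and before the first bad call is $\Ot(mn+n^{3/2}\rho)$. Take ten times this bound as the time limit. By Theorem \ref{th:conv}, Lemma \ref{lem:tree} and Markov's inequality, the run succeeds with probability at least $\frac45-\frac1{20}-\frac1{10}>\frac12$. \qed

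\section*{Appendix 3}

\paragraph{Proof of Theorem \ref{th:main}}
We may assume that $x_0=0$ and $R=1$. In Algorithm \ref{alg:test} we always have $1\le\rho\le8\Lambda/\epsilon$. Since $\log\Lambda\le\Lambda/2$ and $\Lambda/2=\log(24m/\epsilon)$,
\[
\log(e\rho)\le\Lambda\qquad\text{and}\qquad\log(2m)\le\log(12M)\le\Lambda .
\]
So each pass of the loop uses a scaled instance, and there are $O(\Lambda^2)$ passes. For that instance, the value of $\Omega$ at $\rho x$ is
\[
\Omega_\rho(x)=\sum_i\exp\big(\rho\,(a_i^Tx-b_i-t)^+\big)+\frac m2\|x\|^2
+\exp\Big(\rho\big(\sqrt{1+\|x\|^2}-\sqrt2\big)\Big).
\]
If $\Omega_\rho(x)\le12M$, every exponent in this formula is at most $\Lambda$.

\textit{A test that does not fail returns a good point.} At the end of the loop, $\Omega_\rho(x)\le12M$ and $\Lambda/\rho\le\epsilon/4$. Hence $\max_i(a_i^Tx-b_i)\le t+\epsilon/4$. Since $\sqrt{1+\|x\|^2}\ge(1+\|x\|)/\sqrt2$, we also have $\|x\|\le1+\sqrt2\,\epsilon/4$. The returned point thus lies in the unit ball, and its largest residual is at most $t+\frac34\epsilon$.

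\textit{A test with $t\ge t^*$ rarely fails.} In this case all the scaled instances are admissible. Also $-b_i-t\le1$ for all $i$, so $\Omega_1(0)\le em+1\le12M$. Suppose that $\Omega_\rho(x)\le12M$, and let $\rho'=(1+1/\Lambda)\rho$. Each exponent increases by at most $1$, so $\Omega_{\rho'}(x)\le36M$. Theorem \ref{th:cost} applies, and the pass fails with probability at most $2^{-N}$.

\textit{Bisection.} Start with $t_+=\max_i(-b_i)$, $t_-=t_+-1$ and the stored point $0$. Test the midpoint $t$ of $[t_-,t_+]$. If the test fails, put $t_-=t$. Otherwise put $t_+=t$ and store the returned point. Stop when $t_+-t_-\le\epsilon/4$, which happens after $O(\Lambda)$ tests.

The stored point always has largest residual at most $t_++\frac34\epsilon$. If no test with $t\ge t^*$ fails, then $t_-\le t^*$ throughout, and the final stored point has largest residual at most $t^*+\epsilon$. There are $O(\Lambda^3)$ passes in all, so a choice $N=O(\log(\Lambda/\zeta))$ makes the probability of error at most $\zeta$. Every run is stopped after time $\Ot(mn+n^{3/2}/\epsilon)$, and evaluating $\Omega$ takes time $O(mn)$. This gives the stated running time. \qed

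\paragraph{Proof of Theorem \ref{th:linear}}
Let $x=x^{(k)}$. If $\theta(x)=0$, put $x^{(k+1)}=x$. Otherwise, for $j=0,1,2,\dots$, apply Theorem \ref{th:main} with center $x$, $R=2^j\theta(x)$, $\epsilon=\theta(x)/2$ and $\zeta=\frac14$. Let $x^{(k+1)}$ be the first output whose largest violation is at most $\theta(x)/2$.

Attempt $j$ takes time $mn+n^{3/2}2^j$, multiplied by a fixed polynomial in $j+\log m$. Since $\theta(x)\le d(x,P)$, we have $H\ge1$. Put $j_0=\lceil\log_2H\rceil$. For $j\ge j_0$, the ball meets $P$ by \eqref{eq:hoffman}. Then $t^*\le0$, and the attempt succeeds with probability at least $\frac34$. So attempt $j_0+i$ is made with probability at most $4^{-i}$. Summing over the attempts gives the expected time $\Ot(mn+n^{3/2}H)$.

The bound on the distance follows from $\theta(x)\le d(x,P)\le H\theta(x)$. The last assertion follows from $H^2\le1/\mu_1(\beta)$. \qed

\end{document}
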